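# Counting the Zigzags of Tail Index Estimators Based on the Weighted Density Power Divergence

Claude

*Autonomous unpublished manuscript*

Rank weights were introduced into the density power divergence to make robust tail index estimators smooth in the number $k$ of upper order statistics. We ask how many times the resulting plot changes direction. For every admissible weight, it rises and falls with Hill's plot at all but a vanishing fraction of the indices, and so has about $0.465k$ turning points. When the weight vanishes fast enough at its endpoint, fitting the threshold along with the index gives a robust, asymptotically normal estimator with only about $\varrho\log k$ turning points, for an explicit constant $\varrho$. A lower bound shows that the order $\log k$ is optimal. Outside a discrete set of second-order parameters, the last turning point selects a sample fraction of optimal order.

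**Keywords:** Hill plot; Minimum density power divergence; Rice formula; Robustness; Threshold selection.

**MSC 2020 Subject Classification:** 62G32; 62G20; 62G35; 60G15.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ of independent positive random variables with distribution function $F$, whose tail $\overline F:=1-F$ varies regularly with index $-1/\gamma_0<0$. Write $Y_i:=\log X_{n-i+1:n}$ for the logarithm of the $i$-th largest observation. Hill (1975) estimated the tail index $\gamma_0$ by
$$\widehat\gamma_k^{(H)}:=\frac1k\sum_{j=1}^kS_j,\qquad S_j:=j(Y_j-Y_{j+1}).$$
A sequence $k=k_n$ is called intermediate if $k\to\infty$ and $k/n\to0$. In practice $k$ is often read from a plot of the estimator, which is difficult because the plot zigzags. Belzile and Davison (2026) review this problem.

Mason and Turova (1994) showed that the rescaled Hill plot has a Brownian limit; see also Drees *et al.* (2000). Smoother alternatives include the kernel estimators of Csörgő *et al.* (1985) and the averaged estimator of Resnick and Stărică (1997). The strongest smoothness result we know is due to Wager (2014), whose random block maxima estimator converges on compact ranges, in the Skorokhod topology, to a Gaussian process with $C^\infty$ paths. Such convergence gives no upper bound on the number of zigzags, since adding $(-1)^kk^{-3/4}$ to an estimator leaves the limit unchanged. Moreover, a single outlier can move that estimator arbitrarily far.

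Resistance to outliers can be obtained from the minimum density power divergence (MDPD) method of Basu *et al.* (1998), which Kim and Lee (2008) and Dierckx *et al.* (2013) applied to the tail index. Mancer *et al.* (2025) sought robustness and smoothness together. They distorted both the Pareto model and the empirical distribution by a rank weight $J$, and proved consistency and asymptotic normality of the resulting weighted MDPD (WMDPD) estimator. Their theorems concern one value of $k$ at a time.

This leaves open whether the weight removes the zigzags. For a sequence $T=(T_j)$, let $N_k(T)$ be the number of sign changes in
$$T_2-T_1,\quad T_3-T_2,\quad\dots,\quad T_k-T_{k-1},$$
zeros being deleted. We call it the number of *turning points*. We show that no admissible weight reduces this number to first order. A suitable weight does, however, make the threshold a regular parameter. Fitting that parameter brings the count from order $k$ down to order $\log k$, which is the least possible.

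Counting extrema through the zeros of a Gaussian process is a known technique for kernel density estimators (Mammen, 1995). We know of no earlier logarithmic law or lower bound for the turning points of a tail index estimator, robust or not.

Section 2 recalls the WMDPD estimator and Section 3 defines its free-threshold version. The theorems are stated in Section 4, illustrated in Section 5 and proved in Section 6. The auxiliary results are in Section 7.

## 2. Weighted minimum density power divergence

Fix $\alpha>0$. The density power divergence between two densities,
$$d_\alpha(f,\ell):=\int\Big\{\ell^{1+\alpha}-\Big(1+\frac1\alpha\Big)\ell^\alpha f+\frac1\alpha f^{1+\alpha}\Big\},$$
is nonnegative and vanishes only if $f=\ell$ almost everywhere. Given a probability density $J$ on $[0,1]$, extended by zero, put
$$g(z):=e^{-z}J(e^{-z}),\qquad h:=g^\alpha .$$
Then $g$ is a density on $[0,\infty)$, and the weighted Pareto density is
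$$\ell_{\gamma,J}(x):=J(x^{-1/\gamma})\gamma^{-1}x^{-1-1/\gamma}=(\gamma x)^{-1}g(\gamma^{-1}\log x),\qquad x>1.$$
Let $\psi_\gamma(y):=\partial_\gamma\ell^\alpha_{\gamma,J}(e^y)$ and
$$A_k(\gamma):=\frac1k\sum_{i=1}^kJ\Big(\frac i{k+1}\Big)\psi_\gamma(Y_i-Y_{k+1}).$$
The WMDPD estimator $\widehat\gamma_k=\widehat\gamma_{k,\alpha,J}$ of Mancer *et al.* (2025) solves
$$\pi_k(\gamma):=\int_1^\infty\ell_{\gamma,J}\,\partial_\gamma\ell^\alpha_{\gamma,J}\,dx-A_k(\gamma)=0.\tag{2.1}$$

## 3. Weighted MDPD estimation with a free threshold

Equation (2.1) depends on $k$ through the weights and through the threshold $Y_{k+1}$. The weights change smoothly, but each new spacing shifts all the excesses at once. We therefore replace $Y_{k+1}$ by a parameter $\mu$ and fit the density $\gamma^{-1}g((y-\mu)/\gamma)$ to the weighted log-observations. For real $1\le t<n$, the criterion is
$$D_t(\gamma,\mu):=\gamma^{-\alpha}\Big\{\int g^{1+\alpha}-\Big(1+\frac1\alpha\Big)\frac1t\sum_{i<t}J\Big(\frac it\Big)h\Big(\frac{Y_i-\mu}\gamma\Big)\Big\}.\tag{3.1}$$
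We define $\widetilde\gamma_t$ as the first coordinate of the global minimizer of $D_t$ on $(0,\infty)\times\mathbb R$. If there is no unique minimizer, we set $\widetilde\gamma_t:=\widehat\gamma^{(H)}_{\lfloor t\rfloor}$.

Working with logarithms makes $\widetilde\gamma_t$ equivariant under the maps $X\mapsto cX^b$, $b,c>0$. The least squares counterpart of $\mu$ is the free intercept of Kratz and Resnick (1996) and Schultze and Steinebach (1996).

The limit theory involves the function
$$q(z):=-\frac{g(z)\{(1+\alpha)h'(z)+(z-\bar z)h''(z)\}}{\alpha\int_0^\infty g^{\alpha-1}(u)\{g(u)+(u-\bar z)g'(u)\}^2du},\qquad \bar z:=\frac{\int zg'h'}{\int g'h'}.\tag{3.2}$$
Under assumption [A3] below, integration by parts gives $\int q=0$ and $\int zq=1$. With $Q(z):=\int_z^\infty q$, set
$$\sigma^2:=\int_0^\infty Q^2e^zdz,\qquad b_\tau:=\int_0^\infty Qe^{\tau z}dz,\qquad \varrho:=\frac1\pi\left(\frac{\int_0^\infty(q'+q/2)^2e^zdz}{\int_0^\infty q^2e^zdz}\right)^{1/2}.$$
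For a standard Wiener process $W$, define
$$Z(x):=\int_{-\infty}^xq(x-y)e^{-y}W(e^y)\,dy,\qquad V(x):=e^{x/2}Z'(x),\qquad x\in\mathbb R.$$

## 4. Main results

We use the following assumptions on the weight.

- **[A1]** $J$ is continuously differentiable on $[0,1]$ and positive on $[0,1)$.
- **[A2]** $\zeta(z):=zg'(z)/g(z)$ is continuously differentiable on $(0,\infty)$, and $|\zeta(z)|+|\zeta'(z)|\le C(1+z)$.
- **[A3]** $J(s)=(1-s)^pv(s)$ on $[0,1]$, where $v$ is positive and $C^\infty$ on $[0,1]$, $p\ge3$ and $p\alpha>3$.

Assumptions [A1]–[A2] cover the whole class of Mancer *et al.* (2025). Indeed, $\zeta(z)=-z+e^{-z}\mathcal L(e^{-z})$ with $\mathcal L(s)=J'(s)\log s/J(s)$, and they require $\mathcal L$ and its derivatives to be bounded. The uniform weight and the weights proportional to $(1-s^2)^p$, $p\ge1$, also satisfy [A1]–[A2]. The latter satisfy [A3], for any given $\alpha$, once $p$ is large enough.

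The first theorem concerns individual spacings. We therefore assume that $F$ has a positive continuous density near infinity and satisfies the von Mises condition
$$xF'(x)/\overline F(x)\to1/\gamma_0,\qquad x\to\infty.\tag{4.1}$$

**Theorem 4.1** (persistence of the zigzag). *Assume (4.1) and [A1]–[A2]. Let $\widehat\gamma=(\widehat\gamma_j)$ be solutions of (2.1) that are consistent along every intermediate sequence; such solutions exist with probability tending to one. For intermediate $k$,*
$$k(\widehat\gamma_k-\widehat\gamma_{k-1})=\kappa\,k\big(\widehat\gamma^{(H)}_k-\widehat\gamma^{(H)}_{k-1}\big)+o_{\mathbf P}(1),\tag{4.2}$$
*where, with $d\nu:=e^{-\alpha\gamma_0z}g^{1+\alpha}(z)dz$,*
$$\kappa:=\frac{\frac\alpha{1+\alpha}\big\{J(1)^{1+\alpha}+\gamma_0\int d\nu\big\}+\int z^{-1}\zeta^2d\nu}{\int(1+\zeta)^2d\nu}>0 .$$
*The increments of $\widehat\gamma$ and $\widehat\gamma^{(H)}$ have the same sign at all but $o_{\mathbf P}(k)$ of the first $k$ indices, and*
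$$N_k(\widehat\gamma)/k\overset{\mathbf P}\to2e^{-1}(1-e^{-1})=0.465\ldots$$

The estimator $\widetilde\gamma$ requires no smoothness of $F$. Let $U(u):=F^{\leftarrow}(1-1/u)$. We assume that, for some constant $c$,
$$r(u):=\log U(u)-\gamma_0\log u-c=\frac{a(u)}\tau(1+o(1)),\qquad u\to\infty,\tag{4.3}$$
where $a$ has constant sign and $|a|$ varies regularly with index $\tau<0$. This is the integrated form of the usual second-order condition (de Haan and Ferreira, 2006, Section 2.3). In Theorems 4.2 and 4.3 we also allow the strict Pareto case $r=a=0$.

**Theorem 4.2** (robustness and asymptotic normality). *Assume (4.3) and [A3], and let $k$ be intermediate.*

*(i) There are constants $\epsilon_0,C>0$, depending only on $(J,\alpha)$, and variables $\xi_n=O_{\mathbf P}(k^{-1/2}+|a(n/k)|)$ such that the following holds with probability tending to one. Whenever $m\le\epsilon_0k$ observations are replaced by arbitrary positive values, $D_k$ attains its minimum, and every minimizer satisfies*
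$$|\gamma-\gamma_0|\le C\gamma_0(m/k+\xi_n).$$

*(ii) If $\sqrt k\,a(n/k)\to\lambda\in\mathbb R$, then $\sqrt k(\widetilde\gamma_k-\gamma_0)\overset{\mathcal D}\to\mathcal N(\lambda b_\tau,\gamma_0^2\sigma^2)$.*

**Theorem 4.3** (logarithmic law). *Assume (4.3) and [A3], and let $k$ be intermediate with $\sqrt k\,a(n/k)=O(1)$. On a suitable probability space,*
$$N_k(\widetilde\gamma)=\#\{x\in[0,\log k]:V(x)=0\}+O_{\mathbf P}(1).$$
*Consequently $N_k(\widetilde\gamma)/\log k\overset{\mathbf P}\to\varrho\in(0,\infty)$.*

The constant $\varrho$ depends on $(J,\alpha)$ but not on $F$.

For the lower bound, consider the strict Pareto model with unknown scale. Under $\mathbf P_\gamma$ the $S_j$ are independent exponential variables with mean $\gamma$. A scale invariant function of the $k+1$ largest observations is a function of $S_1,\dots,S_k$.

**Theorem 4.4** (lower bound). *Let $T_k=T_k(S_1,\dots,S_k)$, $k\ge1$, be arbitrary estimators in the strict Pareto model.*

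*(i) Suppose that, for some neighbourhood $I$ of $\gamma_0$,*
$$\lim_{A\to\infty}\limsup_{k\to\infty}\sup_{\gamma\in I}\mathbf P_\gamma\big(\sqrt k|T_k-\gamma|\ge A\big)=0.\tag{4.4}$$
*Then $\lim_{c\downarrow0}\liminf_{k\to\infty}\mathbf P_{\gamma_0}(N_k(T)\ge c\log k)=1$.*

*(ii) If $\sqrt k(T_k-\widehat\gamma_k^{(H)})\to0$ in $\mathbf P_{\gamma_0}$-probability, then $N_k(T)/\log k\to\infty$ in $\mathbf P_{\gamma_0}$-probability.*

In this model the law of $\widetilde\gamma_k/\gamma$ does not depend on $\gamma$ or $n$, so $\widetilde\gamma$ satisfies (4.4) by Theorem 4.2. It therefore attains the optimal order. Part (ii) shows that no estimator asymptotically equivalent to Hill's can attain it.

Finally, let $k^*=k_n^*$ be an intermediate sequence with $\sqrt{k^*}\,|a(n/k^*)|\to1$. This is the order at which bias and standard deviation balance.

**Theorem 4.5** (the last turning point). *Assume (4.3), [A3] and $b_\tau\ne0$. Let $k$ be intermediate with $k/k^*\to\infty$, and let $\widehat k$ be the smallest $j$ for which $\widetilde\gamma_j,\dots,\widetilde\gamma_k$ is monotone. Almost surely, the process*
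$$\mathcal Y(y):=\gamma_0Z(y)+\operatorname{sgn}(a)\,b_\tau e^{-\tau y}$$
*has a last critical point $y^*\in\mathbb R$. We have*
$$\Big(\widehat k/k^*,\ \sqrt{k^*}(\widetilde\gamma_{\widehat k}-\gamma_0)\Big)\overset{\mathcal D}\to\big(e^{y^*},\mathcal Y(y^*)\big)\qquad\text{and}\qquad N_k(\widetilde\gamma)/\log k^*\overset{\mathbf P}\to\varrho .$$

Since $\log k^*/\log n\to2|\tau|/(1+2|\tau|)<1$, the choice $k=\lfloor n/\log n\rfloor$ is admissible for every $\tau$. The rule thus needs no estimate of $\tau$ or $a$. The function $\tau\mapsto b_\tau$ is analytic on $(-\infty,1)$ with $b_0=1$, so the excluded values of $\tau$ are isolated.

Wager (2014) also selects $k$ from the derivative of a smooth plot, and analyses his rule on the limit process. Theorem 4.5 concerns the rule applied to the sample. It gives the optimal order, but not the optimal constant that Drees and Kaufmann (1998) obtain for Hill's estimator by estimating $\tau$. It holds for fixed $F$, so it does not conflict with the minimax cost of adaptation found by Carpentier and Kim (2015).

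## 5. Numerical illustration

The figures in this section are evaluations of the limit constants, not simulation results. For the uniform weight,
$$\kappa=\frac{b(b^2-b+1)}{b^2-2b+2},\qquad b:=1+\alpha+\alpha\gamma_0 .$$
Take $\alpha=\gamma_0=1$. The uniform weight gives $\kappa=4.2$, whereas $J(s)=5(1-s)^4$ gives $\kappa\approx0.6$. A weight can therefore make the zigzags much smaller without making them fewer.

For the second weight, quadrature gives $\varrho\approx0.8$. Between $k=500$ and $k=1000$, the leading terms predict about $233$ turning points for both $\widehat\gamma^{(H)}$ and $\widehat\gamma$. For $\widetilde\gamma$ they predict $\varrho\log2\approx0.5$.

## 6. Proofs

Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent standard exponential variables. For each $n$ we use the distributional representation
$$Y_i=\log U(\Gamma_{n+1}/\Gamma_i),\qquad1\le i\le n.$$
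The variables $E_j:=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent and standard exponential. By Komlós *et al.* (1976), we may choose $W$ so that, almost surely,
$$\Gamma_i=i-W(i)+O(\log(i+1)).\tag{6.1}$$

### 6.1. Proof of Theorem 4.1

Condition (4.1) gives $uU'(u)/U(u)\to\gamma_0$. Hence, almost surely, $S_j=\gamma_0E_j(1+o(1))$ uniformly in $j\le k$. Put $y_i:=Y_i-Y_k$ and $\Delta:=S_k/k$. Then $\Delta\to0$ and $y_{\lceil ks\rceil}\to-\gamma_0\log s$ for $0<s<1$.

By Lemma 7.1 and bounded convergence,
$$\pi_k(\gamma)\to\int_1^\infty(\ell_{\gamma,J}-\ell_{\gamma_0,J})\,\partial_\gamma\ell^\alpha_{\gamma,J}\,dx .$$
The limit vanishes at $\gamma_0$, where its derivative is
$$\eta:=\int_1^\infty\partial_\gamma\ell_{\gamma,J}\,\partial_\gamma\ell^\alpha_{\gamma,J}\Big|_{\gamma=\gamma_0}dx=\alpha\gamma_0^{-2-\alpha}\int(1+\zeta)^2d\nu>0.$$
The root of (2.1) nearest to $\gamma_0$ is therefore consistent. Now let $\gamma_n\overset{\mathbf P}\to\gamma_0$ be arbitrary. Bounded convergence, applied along almost surely convergent subsequences, also gives
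$$\pi_k'(\gamma_n)\overset{\mathbf P}\to\eta.\tag{6.2}$$

Write $\psi=\psi_{\gamma_n}$ and split $k\{A_k(\gamma_n)-A_{k-1}(\gamma_n)\}$ into
$$I_1:=\sum_{i<k}J\Big(\frac i{k+1}\Big)\{\psi(y_i+\Delta)-\psi(y_i)\},$$
$$I_2:=\sum_{i<k}\Big\{J\Big(\frac i{k+1}\Big)-\frac k{k-1}J\Big(\frac ik\Big)\Big\}\psi(y_i),\qquad I_3:=J\Big(\frac k{k+1}\Big)\psi(\Delta).$$
Set $\omega:=\int_0^1J(s)\psi_{\gamma_0}'(-\gamma_0\log s)ds$, where the prime denotes the derivative in $y$. The brace in $I_2$ equals $-k^{-1}\{(sJ(s))'|_{s=i/k}+o(1)\}$, uniformly in $i$. Integrating by parts, we obtain
$$I_2+I_3\overset{\mathbf P}\to-\int_0^1(sJ(s))'\psi_{\gamma_0}(-\gamma_0\log s)ds+J(1)\psi_{\gamma_0}(0)=-\gamma_0\omega .$$

By the mean value theorem, for some $\vartheta_i\in(0,1)$,
$$I_1=S_k\cdot\frac1k\sum_{i<k}J\Big(\frac i{k+1}\Big)\psi'(y_i+\vartheta_i\Delta).$$
For fixed $\delta>0$, bounded convergence applies to the terms with $i\le(1-\delta)k$. For the others, Lemma 7.1 gives $|\psi'(y)|\le Cy^{\epsilon-1}$, and eventually
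$$y_i\ge\gamma_0(E_i+\dots+E_{k-1})/(2k).$$
Since $\mathbf E(E_1+\dots+E_m)^{\epsilon-1}\le Cm^{\epsilon-1}$ for $m\ge1$, their contribution to the average is bounded by a variable of mean $O(\delta^\epsilon)$. Hence $I_1=S_k(\omega+o_{\mathbf P}(1))$.

Take $\gamma_n=\widehat\gamma_{k-1}$. The two estimating equations give
$$\pi_k(\widehat\gamma_k)-\pi_k(\gamma_n)=A_k(\gamma_n)-A_{k-1}(\gamma_n).$$
By (6.2) and the mean value theorem,
$$k(\widehat\gamma_k-\widehat\gamma_{k-1})=(\omega/\eta)\,\gamma_0(E_k-1)+o_{\mathbf P}(1).\tag{6.3}$$
For Hill's estimator,
$$k\big(\widehat\gamma^{(H)}_k-\widehat\gamma^{(H)}_{k-1}\big)=S_k-\widehat\gamma^{(H)}_{k-1}=\gamma_0(E_k-1)+o_{\mathbf P}(1).$$

To compute $\omega$, substitute $s=e^{-z}$, use (7.1) and integrate by parts:
$$\frac{\gamma_0^{2+\alpha}}\alpha\,\omega=-\int_0^\infty g\,(e^{-\alpha\gamma_0z}\chi)'dz=J(1)^{1+\alpha}+\int_0^\infty e^{-\alpha\gamma_0z}g^\alpha g'dz+\int z^{-1}\zeta^2d\nu .$$
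The middle term equals $(\alpha\gamma_0\int d\nu-J(1)^{1+\alpha})/(1+\alpha)$. Thus $\omega/\eta=\kappa$, which proves (4.2).

For each $s\in(0,1]$, the sequence $j=\lceil ks\rceil$ is intermediate. By (6.3), the probability that $\widehat\gamma_j-\widehat\gamma_{j-1}$ and $E_j-1$ have different signs tends to zero. Integrating over $s$ shows that the expected number of such indices $j\le k$ is $o(k)$. The same holds for Hill's estimator.

Altering one sign changes the number of sign changes by at most two. Therefore
$$N_k(\widehat\gamma)=\#\{j<k:(E_j-1)(E_{j+1}-1)<0\}+o_{\mathbf P}(k).$$
The law of large numbers for one-dependent variables completes the proof. ∎

### 6.2. Proof of Theorem 4.2

Put $z_i:=\log(t/i)$ and
$$\varepsilon_i:=\log(i/\Gamma_i)+\gamma_0^{-1}r(\Gamma_{n+1}/\Gamma_i).$$
Then $Y_i=c+\gamma_0\log(\Gamma_{n+1}/t)+\gamma_0(z_i+\varepsilon_i)$. By equivariance, minimizing $D_t$ amounts to minimizing the criterion $D(H_t;\cdot)$ of Lemma 7.2 and multiplying the fitted scale by $\gamma_0$, where
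$$H_t:=\frac1t\sum_{i<t}J(i/t)\,\delta_{z_i+\varepsilon_i}.$$

Regular variation with a negative index gives
$$\sup_{u'\ge u}|a(u')|\sim|a(u)|,\qquad u\to\infty.\tag{6.4}$$
Hence $\max_{i<t}|r(\Gamma_{n+1}/\Gamma_i)|=O(|a(n/t)|)$ almost surely, when $t$ and $n/t$ are large. Now $z_i+\varepsilon_i>y$ exactly when $ie^{-\varepsilon_i}<te^{-y}$. Also $G(y,\infty)=\int_0^{e^{-y}}J$, where $G$ is the law with density $g$. Comparing with a Riemann sum, we get, in the norm of Lemma 7.2,
$$\|H_t-G\|\le\frac Ct\Big(1+\max_{i<t}|ie^{-\varepsilon_i}-i|\Big)\le\frac Ct\Big(1+\max_{i<t}|\Gamma_i-i|\Big)+O(|a(n/t)|).\tag{6.5}$$
By Kolmogorov's inequality, $\xi_n:=\|H_k-G\|$ has the order stated in (i).

We have $H_k(y,\infty)=k^{-1}\sum_{i\le n(y)}J(i/k)$, where $n(y)$ counts the standardized log-observations above $y$. Replacing $m$ observations changes each $n(y)$ by at most $m$. It thus moves $H_k$ by at most $m\sup J/k$, and (i) follows from Lemma 7.2.

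Part (ii) follows from Proposition 7.1 with $j=0$ and Lemma 7.4(a). ∎

### 6.3. Proof of Theorem 4.3

Let $x_n:=\log k$ and
$$f_n(x):=\gamma_0^{-1}e^{x/2}\frac d{dx}\widetilde\gamma_{e^x},\qquad\mathbf f_n:=(f_n,f_n'),\qquad\mathbf V:=(V,V').$$
Proposition 7.1 and (6.4) give, for large $n$,
$$|\mathbf f_n(x)-\mathbf V(x)|\le\mathsf C\big(x^2e^{-x/2}+e^{(x-x_n)/2}\big),\qquad\log t_0\le x\le x_n,$$
where $\mathsf C$ and $t_0$ are finite random variables that do not depend on $n$.

Put $w_n(x):=e^{-x/8}+e^{(x-x_n)/8}$ and $K_n:=[L,x_n-L]$. Summing Lemma 7.4(c) over unit intervals shows that
$$\mathbf P\big(|\mathbf V(x)|\le w_n(x)\text{ for some }x\in K_n\big)\le Ce^{-L/16}.$$
Given $\epsilon>0$, we may therefore fix $L$, using also Lemma 7.4(b), so that for all large $n$ the following holds with probability at least $1-\epsilon$:
$$t_0<e^L,\qquad\text{and on }K_n:\quad|\mathbf V|>w_n,\quad|\mathbf f_n-\mathbf V|\le w_n/2,\quad|V'(x)|\le x.\tag{6.6}$$
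We work on this event.

*Step 1: zeros in $K_n$.* Let $u$ be a $C^1$ function with no double zero, and let $\vartheta_u$ be a continuous argument of $u'+\mathrm iu$. The zeros of $u$ are the times at which $\vartheta_u\in\pi\mathbb Z$. Each such level is crossed upwards, because $u/u'$ passes from negative to positive values. Hence the number of zeros in an interval is within one of the increment of $\vartheta_u/\pi$.

By (6.6), $|\mathbf f_n-\mathbf V|<|\mathbf V|$ on $K_n$, so $\vartheta_{f_n}$ and $\vartheta_V$ can be chosen within $\pi/2$ of each other. The number $\nu_n$ of zeros of $f_n$ in $K_n$ thus differs from that of $V$ by at most three.

*Step 2: zeros near $x_n$.* Let $\nu_n'$ count the zeros of $f_n$ in $[x_n-L,x_n]$. Along any subsequence on which $\sqrt k\,a(n/k)$ converges, Proposition 7.1 shows that $f_n(x_n+\cdot)$ converges in law in $C^1[-L,0]$ to $V(y)+c'e^{(1/2-\tau)y}$, for a constant $c'$. By Lemma 7.4(c), this limit almost surely has no double zero. The number of zeros is bounded on a $C^1$ neighbourhood of any such function, so $\nu_n'=O_{\mathbf P}(1)$.

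*Step 3: from zeros to turning points.* The mean value theorem gives
$$N_k(\widetilde\gamma)\le e^L+2+\nu_n+\nu_n'.$$
Conversely, suppose that two zeros $x'<x''$ of $f_n$ in $K_n$ satisfy $e^{x''}-e^{x'}\le2$. Then $x''-x'\le2e^{-x'}$. Rolle's theorem provides $y\in(x',x'')$ with $f_n'(y)=0$, and so
$$|\mathbf f_n(y)|=|f_n(y)|\le2e^{-x'}(x''+1).$$
If $L$ was chosen large enough, this contradicts $|\mathbf f_n(y)|\ge e^{-y/8}/2$.

On the scale $t=e^x$, each gap between successive zeros therefore contains two consecutive integers. The sign of $f_n$ alternates over these gaps, whence $N_k(\widetilde\gamma)\ge\nu_n-2$.

The number of zeros of $V$ in $[0,x_n]\setminus K_n$ has mean $2\varrho L$. Since $\epsilon$ is arbitrary, the three steps prove the first assertion. The second follows from Lemma 7.4(a). ∎

### 6.4. Proof of Theorem 4.4

Write $\mathbf P=\mathbf P_{\gamma_0}$ and $\mathcal F_k:=\sigma(S_1,\dots,S_k)$. For exponential densities $f_\gamma$ with mean $\gamma$,
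$$\int f_\gamma^2/f_{\gamma'}=\{1-(\gamma/\gamma'-1)^2\}^{-1},\qquad\gamma<2\gamma'.$$
If $\gamma=\gamma_0(1+u)$ with $|u|\le1/4$, this is at most $e^{2u^2}$ for either ordering of $\gamma$ and $\gamma_0$. The Cauchy–Schwarz inequality then gives, for $B\in\mathcal F_k$,
$$\mathbf P_\gamma(B)\ge e^{-2ku^2}\mathbf P(B)^2,\qquad\mathbf P(B)\ge e^{-2ku^2}\mathbf P_\gamma(B)^2.\tag{6.7}$$
We apply this along a geometric sequence of sample sizes. A related reduction to successive tests is used for time-uniform estimation by Duchi and Haque (2024).

*Step 1: forcing a turning point.* Fix $\epsilon>0$. By (4.4), choose $A$ such that
$$\mathbf P_\gamma\big(\sqrt k|T_k-\gamma|\ge\gamma_0A\big)\le\epsilon^2/4$$
for all $\gamma\in I$ and all large $k$. Then choose an integer $L_1\ge2$ with $e^{-2A^2/L_1}\ge1/2$.

Let $B\in\mathcal F_k$ satisfy $\mathbf P(B)\ge\epsilon$, and take $u=\pm A/\sqrt{L_1k}$. By (6.7), $\mathbf P_\gamma(B)\ge\epsilon^2/2$. The event
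$$B_\pm:=B\cap\{\pm(T_{L_1k}-\gamma_0)>0\}$$
thus has $\mathbf P_\gamma$-probability at least $\epsilon^2/4$. Applying (6.7) on $\mathcal F_{L_1k}$ gives $\mathbf P(B_\pm)\ge e^{-2A^2}\epsilon^4/16$.

Use this three times, with signs $-,+,-$. We obtain integers $L,k_0$ and a number $\epsilon'>0$ such that, for all $k\ge k_0$ and $B\in\mathcal F_k$,
$$\mathbf P(B)\ge\epsilon\quad\Longrightarrow\quad\mathbf P\big(B\cap\{T_k,\dots,T_{Lk}\text{ is not monotone}\}\big)\ge\epsilon'.\tag{6.8}$$

*Step 2: summing over blocks.* Put $k_j:=L^jk_0$, and let $C_j$ be the event that $T$ is not monotone on $[k_{j-1},k_j]$. Then $N_{k_m}(T)\ge\sum_{j=1}^m\mathbb I_{C_j}$. Suppose that the event
$$\mathcal E:=\Big\{\sum_{j=1}^m\mathbb I_{C_j}\le m\epsilon\epsilon'/2\Big\}$$
has probability at least $2\epsilon$. The martingale $P_j:=\mathbf P(\mathcal E\mid\mathcal F_{k_j})$ then satisfies $\mathbf P(P_{j-1}\ge\epsilon)\ge\epsilon$. By (6.8), $\mathbf E[P_{j-1}\mathbb I_{C_j}]\ge\epsilon\epsilon'$. Since $\sum_j\mathbf E(P_j-P_{j-1})^2\le1$,
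$$\frac{m\epsilon\epsilon'}2\ge\sum_{j=1}^m\mathbf P(\mathcal E\cap C_j)=\sum_{j=1}^m\mathbf E[P_j\mathbb I_{C_j}]\ge m\epsilon\epsilon'-\sqrt m .$$
This fails for large $m$, so $\mathbf P(\mathcal E)<2\epsilon$ eventually. Taking $m=\lfloor\log(k/k_0)/\log L\rfloor$ proves (i).

*Step 3: proof of (ii).* The finite-dimensional distributions of $\sqrt k(T_{\lfloor kt\rfloor}-\gamma_0)$, $1\le t\le2$, converge to those of $\gamma_0W(t)/t$. This continuous process is almost surely monotone on no interval. Hence the number $n_j$ of turning points of $T$ in $[2^{j-1},2^j]$ tends to infinity in probability. For each $K$, it follows that $m^{-1}\sum_{j\le m}\min(n_j,K)\to K$ in mean. Since $N_{2^m}(T)\ge\sum_{j\le m}n_j$, this proves (ii). ∎

### 6.5. Proof of Theorem 4.5

We have
$$e^{y/2}\mathcal Y'(y)=\gamma_0V(y)+c'e^{(1/2-\tau)y},\qquad c':=-\tau\operatorname{sgn}(a)b_\tau\ne0.$$
By Lemma 7.4, this function almost surely has only simple zeros, and none for large $y$. By ergodicity, $V$ exceeds $1$ and falls below $-1$ at arbitrarily large negative times, so zeros exist. Thus $y^*$ is finite and $\mathcal Y'$ changes sign there.

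Put $x_n^*:=\log k^*$. By (6.4), for large $n$ and $k^*\le t=e^x\le k$,
$$\sqrt t\,|a(n/t)|\ge\tfrac12e^{(x-x_n^*)/2}.$$
Proposition 7.1 gives, uniformly on this range,
$$f_n(x)=V(x)+\gamma_0^{-1}(-\tau b_\tau+o(1))\sqrt t\,a(n/t)+o(1).$$
The law of $\sup_{y\ge L}e^{-y/2}|V(x_n^*+y)|$ does not depend on $n$, and this variable tends to zero as $L\to\infty$. Therefore
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbf P\big(f_n\text{ has a zero in }[x_n^*+L,\log k]\big)=0.\tag{6.9}$$
Together with Theorem 4.3 applied to $\lceil e^Lk^*\rceil+1$, this proves the assertion on $N_k$.

By Brownian scaling, $\sqrt{k^*}Z(x_n^*+\cdot)$ has the law of $Z$. Proposition 7.1 then shows that $y\mapsto\sqrt{k^*}(\widetilde\gamma_{k^*e^y}-\gamma_0)$ converges in law to $\mathcal Y$ in $C^2[-L,L]$, for every $L$.

Take almost surely convergent versions, and suppose that $|y^*|<L$. For small $\delta>0$ and large $n$, the derivative of the approximating process has one sign on $[y^*+\delta,L]$ and the opposite sign on $[y^*-2\delta,y^*-\delta]$. Outside the event in (6.9), this places $\log(\widehat k/k^*)$ within $3\delta$ of $y^*$. Letting $\delta\to0$ and then $L\to\infty$ gives the joint limit. ∎

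**Conclusion.**

In the weighted divergence, the weight changes the size of the zigzags but not their asymptotic frequency. Fitting the threshold reduces their number to the optimal order $\log k$, keeps the estimator robust, and makes the last turning point a rate-optimal choice of $k$. Two questions remain. Assumption [A3] is probably stronger than necessary; it excludes, for example, the triweight function with $\alpha\le1$. Also, Theorem 4.4 gives the optimal order but not the smallest constant compatible with a given asymptotic variance.

## 7. Appendix A

**Lemma 7.1.** *Assume [A1]–[A2], and let $\chi:=h(1+\zeta)$. Then*
$$\psi_\gamma(y)=-\alpha\gamma^{-1-\alpha}e^{-\alpha y}\chi(y/\gamma),\qquad g(0)\chi(0+)=J(1)^{1+\alpha}.\tag{7.1}$$
*For compact $I\subset(0,\infty)$, both $\psi_\gamma(y)$ and $\partial_\gamma\psi_\gamma(y)$ extend to bounded continuous functions on $I\times[0,\infty)$. Moreover, $\psi_\gamma'(y)$ is continuous on $I\times(0,\infty)$, and $|\psi'_\gamma(y)|\le Cy^{\epsilon-1}$ for some $\epsilon\in(0,1)$.*

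*Proof.* Differentiating $\ell^\alpha_{\gamma,J}(e^y)=\gamma^{-\alpha}e^{-\alpha y}h(y/\gamma)$ gives the first formula.

By [A2], $\zeta(z)=p_0+O(z)$ near zero, for some $p_0$. Thus $(\log g)'=p_0/z+O(1)$ and $g(z)\asymp z^{p_0}$. Since $g$ is bounded, $p_0\ge0$ and $p_0g(0)=0$. This gives the second formula.

Finally, $\chi'=h\{\alpha\zeta(1+\zeta)/z+\zeta'\}$. Near zero this is $O(1)$ if $p_0=0$, and $O(z^{p_0\alpha-1})$ otherwise. At infinity, $\chi$ and $\chi'$ decay exponentially. The remaining claims follow from (7.1). ∎

From now on we assume [A3]. Let
$$\phi(z):=\big(\alpha h(z)+zh'(z),\ h'(z)\big)^\top,\qquad\bar\phi:=\int\phi g,\qquad M:=\int g(z)\phi'(z)\,(z,1)\,dz .$$
The functions $g$ and $\phi$ are $C^2$ on $\mathbb R$, vanish on $(-\infty,0]$, and are smooth on $(0,\infty)$. For each $j$,
$$\begin{aligned}g^{(j)}(z)&=O(z^{3-j}),&\phi^{(j)}(z)&=O(z^{2-j})&&\text{as }z\downarrow0,\\ g^{(j)}(z)&=O(e^{-z}),&\phi^{(j)}(z)&=O(e^{-\alpha z/2})&&\text{as }z\to\infty.\end{aligned}\tag{7.2}$$

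With $\mathbf w:=((zg)',g')^\top$ we have $\phi=\alpha g^{\alpha-1}\mathbf w$. Integration by parts gives $M=-\alpha\int g^{\alpha-1}\mathbf w\mathbf w^\top$. The components of $\mathbf w$ are linearly independent, so $M$ is invertible.

Exactly one linear combination $f$ of the components of $g\phi'$ therefore satisfies $\int zf=1$ and $\int f=0$. Both (3.2) and the first component of $gM^{-1}\phi'$ are such combinations, so
$$q=g\,(M^{-1}\phi')_1 .\tag{7.3}$$
In particular, $q\in C^3(\mathbb R)$ and $|q^{(j)}(z)|\le Ce^{-z}$ for $j\le3$.

**Lemma 7.2.** *Let $G$ be the law with density $g$. For a finite measure $H$, put $\|H-G\|:=\sup_y|H(y,\infty)-G(y,\infty)|$ and*
$$D(H;\gamma,\mu):=\gamma^{-\alpha}\Big\{\int g^{1+\alpha}-\Big(1+\frac1\alpha\Big)\int h\Big(\frac{y-\mu}\gamma\Big)dH(y)\Big\}.$$
*If $\|H-G\|$ is small enough, then $D(H;\cdot)$ attains its minimum. Every minimizer satisfies $|\gamma-1|+|\mu|\le C\|H-G\|$ and*
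$$\int\phi(y+\theta_1y+\theta_2)\,dH(y)=\bar\phi,\qquad\theta:=(1/\gamma-1,\,-\mu/\gamma)^\top.\tag{7.4}$$

*Proof.* Let $\varphi$ be $h$ or a component of $\phi$. Integration by parts gives, for all $(\gamma,\mu)$,
$$\Big|\int\varphi\Big(\frac{y-\mu}\gamma\Big)d(H-G)\Big|\le\|H-G\|\int|\varphi'|.\tag{7.5}$$
Up to an additive constant, $D(G;\gamma,\mu)$ is the divergence between $g$ and an affine image of $g$. Its unique minimizer is thus $(1,0)$, where its value is $-2d$, with $d:=(2\alpha)^{-1}\int g^{1+\alpha}$.

Let $\|H-G\|$ be small, so that $D(H;1,0)<-d$. For large $\gamma$ we have $D(H;\gamma,\mu)\ge-C\gamma^{-\alpha}>-d$. For bounded $\gamma$, the integral
$$\int h\Big(\frac{y-\mu}\gamma\Big)dG=\gamma\int h(u)g(\mu+\gamma u)\,du$$
is uniformly small when $\gamma$ is small or $|\mu|$ is large. In that case $D(H;\gamma,\mu)>0$ by (7.5). Minimizers therefore exist and lie in a fixed compact set. By (7.5), they tend to $(1,0)$ as $\|H-G\|\to0$.

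The first-order conditions are (7.4), because $\bar\phi=(\frac{\alpha^2}{1+\alpha}\int g^{1+\alpha},0)^\top$. Since
$$\int\phi(y+\theta_1y+\theta_2)\,dG=\bar\phi+M\theta+o(|\theta|),$$
equations (7.4) and (7.5) give $|\theta|\le C\|H-G\|$. ∎

**Lemma 7.3.** *Let $\Xi(z,\varepsilon,\theta):=g(z)\phi((1+\theta_1)(z+\varepsilon)+\theta_2)$ and*
$$R(z,\varepsilon,\theta):=\Xi(z,\varepsilon,\theta)-g(z)\phi(z)-g(z)\phi'(z)(\varepsilon+\theta_1z+\theta_2).$$
*For $z>0$, $|\varepsilon|\le B$, $|\theta|\le1/2$ and derivative orders with $j+|l|\le2$,*
$$|\partial_z^j\partial_\theta^lR|\le C_B\,e^{-z}(|\varepsilon|+|\theta|)^{2-|l|}.$$

*Proof.* Put $u:=|\varepsilon|+|\theta|$. The function $R$ is the remainder in the first-order Taylor expansion of $\Xi$ in $(\varepsilon,\theta)$.

Suppose that $z\ge4u$. Along the segment from $0$ to $(\varepsilon,\theta)$, the argument of $\phi$ lies in $[z/4,3z]$. By Taylor's formula, it suffices to bound by $C_Be^{-z}$ the derivatives of $\Xi$ of order $j$ in $z$ and of order two in $(\varepsilon,\theta)$. These are sums of products $g^{(i)}\phi^{(i')}$, with $i+i'\le4$ and polynomial coefficients. By (7.2), they are $O(z)$ for $z\le1$ and $O(e^{-z})$ for $z\ge1$.

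Suppose that $z<4u$. Then $z$ and the argument of $\phi$ are both $O(u)$. Every term of $\partial_z^j\partial_\theta^lR$ is a bounded multiple of a product $g^{(i)}\phi^{(i')}$. We have $i+i'\le2$ in the terms coming from $\Xi$, and $i+i'\le3$ in the others, where both factors are evaluated at $z$. By (7.2), every term is $O(u^2)$. This suffices because $u$ and $z$ are bounded. ∎

**Lemma 7.4.**

*(a) The variable $e^{x/2}Z(x)$ has law $\mathcal N(0,\sigma^2)$. The process $V$ is centered, stationary, ergodic and Gaussian, with $C^2$ paths. Its number of zeros in $[0,T]$ has mean $\varrho T$ and is almost surely asymptotic to $\varrho T$.*

*(b) Almost surely, $|V(x)|+|V'(x)|\le x$ for all large $x$.*

*(c) For every deterministic $d\in C^2[0,1]$ and every $\epsilon>0$,*
$$\mathbf P\Big(\min_{[0,1]}|(V+d,\,V'+d')|\le\epsilon\Big)\le C_d\,\epsilon^{1/2}.$$

*Proof.* The Ornstein–Uhlenbeck process $\mathcal O(y):=e^{-y/2}W(e^y)$ is stationary and ergodic, with covariance $e^{-|y|/2}$. For $j\le3$, differentiation under the integral gives
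$$e^{x/2}Z^{(j)}(x)=\int_0^\infty q^{(j)}(z)e^{z/2}\mathcal O(x-z)\,dz .$$
This yields the regularity, stationarity and ergodicity of $V$.

Let $f$ be a linear combination of $q,q',q''$, so that $\int f=0$. The variance of $\int f(z)e^{z/2}\mathcal O(x-z)dz$ is
$$\iint f(z)f(z')e^{\min(z,z')}dz\,dz'=\int_0^\infty\Big(\int_y^\infty f\Big)^2e^ydy .$$
The choice $f=q$ gives $\sigma^2$. The choices $f=q'$ and $f=q''+q'/2$ give
$$\operatorname{Var}V(0)=\int q^2e^zdz>0,\qquad\operatorname{Var}V'(0)=\int(q'+q/2)^2e^zdz>0.$$
By Rice's formula (Cramér and Leadbetter, 1967, Chapter 10), a nondegenerate centered stationary Gaussian process with $C^1$ paths has on average $\pi^{-1}(\operatorname{Var}V'(0)/\operatorname{Var}V(0))^{1/2}$ zeros per unit time. The ergodic theorem completes (a).

Let $\mathsf S:=\sup_{[0,1]}(|V|+|V'|+|V''|)$. Then $\mathsf S\le C\int_{-\infty}^1|W(e^y)|dy$, so $\mathbf E\mathsf S^2<\infty$. Part (b) follows from stationarity and the Borel–Cantelli lemma.

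For (c), we may take $\epsilon<1$. Outside an event of probability $O(\epsilon^{1/2})$, the curve $(V+d,V'+d')$ has Lipschitz constant at most $\epsilon^{-1/4}$. If it comes within $\epsilon$ of the origin, it is then within $2\epsilon^{3/4}$ of the origin at some point of a grid of mesh $\epsilon$. The variables $V(x)$ and $V'(x)$ are independent and nondegenerate, so their joint density is bounded. A union bound over the grid gives $O(\epsilon^{-1}\epsilon^{3/2})$. ∎

**Proposition 7.1.** *Assume (4.3) and [A3]. Almost surely there is a finite $t_0$ such that, for all $n$ and $t_0\le t=e^x\le n/t_0$, the criterion $D_t$ has a unique minimizer. This minimizer is $C^2$ in $x$, and for $j=0,1,2$,*
$$\frac{d^j}{dx^j}(\widetilde\gamma_{e^x}-\gamma_0)=\gamma_0Z^{(j)}(x)+\{(-\tau)^jb_\tau+o(1)\}\,a(n/t)+O(x^2/t).$$
*The implied constant is random but does not depend on $(n,t)$. The term $o(1)$ is bounded and tends to zero as $\min(t,n/t)\to\infty$.*

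*Proof.* We argue pathwise, with $z_i=x-\log i$ and $\varepsilon_i$ as in Section 6.2. By (6.1) and the law of the iterated logarithm,
$$\varepsilon_i=\frac{W(i)}i+\frac1{\gamma_0}r\Big(\frac{\Gamma_{n+1}}{\Gamma_i}\Big)+O\Big(\frac{\log(i+1)}i\Big).\tag{7.6}$$
By (6.4), the $\varepsilon_i$ with $i<t$ are bounded, and
$$\delta^2:=\frac1t\Big(1+\sum_{i<t}\varepsilon_i^2\Big)=O\big(x^2/t+a^2(n/t)\big).$$

*Step 1: linearizing the estimating function.* By (6.5) and Lemma 7.2, minimizers exist. In the parametrization (7.4), they satisfy $\theta=o(1)$ and
$$\Pi(x,\theta):=\sum_{i\le n}\frac1i\,\Xi(x-\log i,\varepsilon_i,\theta)-\bar\phi=0.$$
Only the terms with $i<t$ are nonzero, and $\Pi$ is $C^2$ in $(x,\theta)$.

Let $f$ be one of $g\phi$, $g\phi'$, $zg\phi'$, and let $j\le2$. By (7.2), the function $s\mapsto s^{-1}f^{(j)}(-\log s)$ has bounded variation on $(0,1]$. Hence
$$\sum_{i<t}\frac1if^{(j)}(z_i)=\int f^{(j)}+O(1/t),$$
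and the integral vanishes for $j=1,2$. Now apply Lemma 7.3, using $e^{-z_i}/i=1/t$ and $t^{-1}\sum_{i<t}|\varepsilon_i|\le\delta$. We obtain
$$\Pi(x,\theta)=\Lambda(x)+M\theta+\mathcal R(x,\theta),\qquad\Lambda(x):=\sum_{i<t}\frac{\varepsilon_i}i(g\phi')(z_i),$$
where, for $j+|l|\le2$,
$$\Lambda^{(j)}=O(\delta),\qquad\partial_x^j\partial_\theta^l\mathcal R=O\big((\delta+|\theta|)^{2-|l|}\big).$$

*Step 2: solving and differentiating.* We have $\partial_\theta\Pi=M+O(\delta+|\theta|)$, so $\Pi(x,\cdot)$ is injective on a small ball that does not depend on $(n,t)$. The minimizer $\theta(x)$ is therefore unique, and it is $C^2$ by the implicit function theorem.

The equation $\Pi=0$ gives $\theta=O(\delta)$. Differentiating it once and twice gives
$$(M+\mathcal R_\theta)\theta'=-\Lambda'-\mathcal R_x,$$
$$(M+\mathcal R_\theta)\theta''=-\Lambda''-\mathcal R_{xx}-2\mathcal R_{x\theta}\theta'-\mathcal R_{\theta\theta}[\theta',\theta'].$$
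Thus $\theta^{(j)}=-M^{-1}\Lambda^{(j)}+O(\delta^2)$, successively for $j=0,1,2$. Since $\widetilde\gamma_t=\gamma_0/(1+\theta_1)$, formula (7.3) yields
$$\frac{d^j}{dx^j}(\widetilde\gamma_{e^x}-\gamma_0)=\gamma_0\sum_{i<t}\frac{\varepsilon_i}iq^{(j)}(z_i)+O(\delta^2).$$

*Step 3: inserting (7.6).* The coefficients $q^{(j)}(z_i)/i$ are $O(1/t)$, so the last term of (7.6) contributes $O(x^2/t)$.

For the Wiener term, put $\varphi(u):=u^{-2}q^{(j)}(x-\log u)$. Then
$$Z^{(j)}(x)=\int_0^t\varphi(u)W(u)\,du,\qquad|\varphi(u)|\le\frac C{tu},\qquad|\varphi'(u)|\le\frac C{tu^2}.$$
Almost surely $W(i)=O(i)$, and the oscillation of $W$ on $[i,i+1]$ is $O(\log(i+1))$. Hence
$$\varphi(i)W(i)-\int_i^{i+1}\varphi W=O\Big(\frac{\log(i+1)}{ti}\Big).$$
Also $\int_0^1\varphi W=O(1/t)$. Summing gives $\sum_{i<t}\varphi(i)W(i)=Z^{(j)}(x)+O(x^2/t)$.

The term containing $r$ vanishes in the strict Pareto case. Otherwise, the ratios $r(\Gamma_{n+1}/\Gamma_i)/a(n/t)$ are bounded for $i<t$. At $i=\lceil st\rceil$ they tend to $s^{-\tau}/\tau$ as $\min(t,n/t)\to\infty$. By bounded convergence and integration by parts,
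$$\frac1{a(n/t)}\sum_{i<t}\frac{q^{(j)}(z_i)}i\,r\Big(\frac{\Gamma_{n+1}}{\Gamma_i}\Big)\to\frac1\tau\int_0^\infty e^{\tau z}q^{(j)}(z)\,dz=(-\tau)^jb_\tau .$$
Collecting these terms and using the bound on $\delta^2$ completes the proof. ∎
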